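# Tight Mistake and Regret Bounds for Online Learning with an ERM Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online classification when the concept class is unknown, has Littlestone dimension at most $d$, and is available only through an oracle. For the Empirical Risk Minimization (ERM) oracle, the optimal mistake bound was known to lie between $\Omega(2^d)$ and $O(256^d)$. We prove that it is $\Theta(3^d)$, for deterministic and randomized learners alike, and that the optimal agnostic regret over $T\ge 3^d$ rounds is $\Theta(\sqrt{T3^d})$.

We then turn to weaker access. With the restricted ERM oracle or the weak consistency oracle, $O(3^d\log d\,(\log\log d)^4)$ mistakes suffice. This identifies $3$ as the optimal base in a question of Kozachinskiy and Steifer. For learners that can only evaluate the returned concepts at finitely many points, an unbounded factor beyond $3^d$ is necessary: they make $3^d\,2^{\Omega(\log^* d)}$ mistakes.

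## 1 Introduction

In online classification, a learner labels instances as they arrive and is told the correct label after each prediction. If the labels come from a known class of Littlestone dimension $d$, the Standard Optimal Algorithm (SOA) errs at most $d$ times [Lit88]. For arbitrary labels, the optimal regret is $\Theta(\sqrt{Td})$ [BPS09, ABD+21].

The SOA needs detailed knowledge of the class. Assos et al. [AAD+23] showed that an ERM oracle can replace this knowledge, at the price of $2^{O(d)}$ mistakes. Kozachinskiy and Steifer [KS24] obtained $O(256^d)$. They also proved a lower bound of $3^d$ for deterministic learners that query only the observed examples, and asked for the optimal base. Attias, Hanneke and Ramaswami [AHR25] allowed randomization and arbitrary queries. They proved lower bounds of $\Omega(2^d)$ on the mistakes and $\Omega(\sqrt{T2^d})$ on the regret. Two questions remain:

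- *What are the optimal mistake bound and regret with an ERM oracle, up to constant factors?*
- *Do the answers change when the oracle is weakened?*

Further related work is discussed in Appendix A.

### 1.1 Our Contribution

**Results for the ERM Oracle (Section 3).**

- We raise the lower bounds of [AHR25] to $\Omega(3^d)$ mistakes and $\Omega(\sqrt{T3^d})$ regret, in the same model.
- We give a deterministic learner with at most $35\cdot3^d$ mistakes and a randomized learner with regret $O(\sqrt{T3^d})$. Both lower bounds are therefore tight up to absolute constants.

**Results for Weaker Oracles (Section 4).**

- With the restricted ERM oracle, we improve the $O(256^d)$ bound of [KS24] to $O(3^d\log d\,(\log\log d)^4)$. The same bound holds with the weak consistency oracle.
- We show that $O(3^d)$ mistakes is impossible with the weak consistency oracle. It is thus strictly weaker than ERM, even when any finite number of calls is allowed.

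| Setting | Oracle | Previous bounds | This paper |
|---|---|---|---|
| Realizable | ERM or agnostic ERM | $\Omega(2^d)$ [AHR25], $O(256^d)$ [KS24] | $\Theta(3^d)$ |
| Agnostic | ERM or agnostic ERM | $\Omega(\sqrt{T2^d})$ [AHR25], $O(\sqrt{T256^d\log T})$ [KS24, AHR26] | $\Theta(\sqrt{T3^d})$ |
| Realizable | Restricted ERM | $\Omega(3^d)$ (deterministic), $O(256^d)$ [KS24] | $O(3^d\log d\,(\log\log d)^4)$ |
| Realizable | Weak consistency | $\Omega(2^d)$, $O(256^d)$ [AHR25, KS24] | $3^d2^{\Omega(\log^*d)}$, $O(3^d\log d\,(\log\log d)^4)$ |

*Table 1: Mistakes and regret for sufficiently large $T$.*

## 2 The Learning Model: Online Learning with Oracle Access

We use the model of [AHR25]. The learner knows the domain $\mathcal X$, the horizon $T$ and the bound $d$. The adversary fixes a nonempty class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ with $\mathrm{Ldim}(\mathcal C)\le d$, an oracle for it, and examples $(x_t,y_t)_{t\le T}$. In round $t$, the learner sees $x_t$, makes finitely many oracle calls, predicts $\hat y_t$, and then sees $y_t$.

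In the realizable setting, some *target* in $\mathcal C$ agrees with all examples, and we count expected mistakes. In the agnostic setting, the regret is the expected number of mistakes minus that of the best concept in $\mathcal C$.

**Definition 2.1 (Oracles).** Each oracle takes a finite labeled sample $S$.

- *Agnostic ERM* returns a concept in $\mathcal C$ with the fewest errors on $S$.
- *ERM* returns a concept in $\mathcal C$ consistent with $S$, or reports that none exists.
- *Restricted ERM* is ERM limited to subsequences of the examples already revealed.
- *Weak consistency* reports only whether a concept in $\mathcal C$ is consistent with $S$.

By default, the learner receives a returned concept as a function on all of $\mathcal X$, as in the perfect-information game of [KS24]. Computation is not charged. We also consider a more limited learner.

**Definition 2.2 (Black-Box Learner).** A learner is *black-box* if it uses returned concepts only by evaluating them at finitely many points per round.

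The algorithm of [KS24] is black-box, and so is every learner using the weak consistency oracle. Throughout, "dimension" means Littlestone dimension. Upper bounds hold on every domain, and lower bounds hold on a suitable domain known to the learner.

## 3 Online Learning with the ERM Oracle

We begin with the lower bounds, which hold for the strongest oracle.

**Theorem 3.1 (Lower Bounds with the Agnostic ERM Oracle).** *Let $d\ge2$. In the worst case, every randomized learner with the agnostic ERM oracle makes at least $\frac12\min\{T,3^{d-2}\}$ expected mistakes in the realizable setting. In the agnostic setting, its regret is $\Omega(\min\{T,\sqrt{T3^d}\})$.*

**Proof sketch.** We combine the ternary construction of [KS24] with the nested random cells of [AHR25]. In the ternary construction, early concepts disagree on future instances, so returning them would disclose those instances. We add decoy points that carry truncated versions of all future patterns, and show that the decoys do not affect the dimension bound. See Appendix C. ∎

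Both of our realizable upper bounds rest on the next lemma. A *family* of concepts may contain repetitions.

**Lemma 3.2 (Counting Lemma).** *Let $B_1,\dots,B_m$ be finite families of concepts with nonnegative weights. Let $Z_1,\dots,Z_{m-1}$ be nonempty finite lists of labeled examples, and let $\alpha>0$. Suppose that for every $j$:*

1. *each member of $B_i$ with $i<j$ errs on at least an $\alpha$ fraction of $Z_j$;*
2. *each member of $B_i$ with $i>j$ is consistent with $Z_j$;*
3. *for each $k\ge0$, every subfamily of $B_j$ of dimension at most $k$ has weight at most $\beta_k$.*

*Then every subfamily of $B_1\cup\dots\cup B_m$ of dimension at most $k$ has weight at most*
$$G_k=2\sum_{i=0}^k(1+1/\alpha)^{k-i}\beta_i .$$

The base $3$ corresponds to $\alpha=1/2$.

**Theorem 3.3 (Upper Bound with the ERM Oracle).** *There is a deterministic learner with the ERM oracle that makes at most $35\cdot3^d$ mistakes on every realizable sequence. Its number of oracle calls is bounded by a function of $d$ alone.*

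**Proof sketch.** The concepts collected so far cut $\mathcal X$ into finitely many cells. We run the SOA as if the target were constant on each cell. When this fails, the target separates one of the mistake points from the representative of its cell. Every collected concept errs on exactly one of these two points, which gives $\alpha=1/2$. A weighted vote handles our ignorance of which mistake point it was. See Appendix D. ∎

The next reduction transfers this bound to the agnostic setting without the usual $\sqrt{\log T}$ loss. Its proof is in Appendix E.

**Theorem 3.4 (Reducing Agnostic to Realizable Learning).** *Suppose a deterministic learner with the ERM or weak consistency oracle makes at most $M\ge1$ mistakes on every realizable sequence. Then a randomized learner with the same oracle has regret $O(\sqrt{TM})$.*

**Corollary 3.5.** *For $d\ge2$, with the ERM or agnostic ERM oracle, the optimal mistake bound is $\Theta(\min\{T,3^d\})$ and the optimal regret is $\Theta(\min\{T,\sqrt{T3^d}\})$.*

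## 4 Online Learning with Weaker Oracles

The learner of Theorem 3.3 searches the domain for cell representatives and is not efficient. A much cheaper learner comes close to the same bound.

**Theorem 4.1 (Upper Bound with Restricted ERM or Weak Consistency).** *There is a deterministic black-box learner that makes $O(3^d\log d\,(\log\log d)^4)$ mistakes on every realizable sequence, using $N=O(3^d\log d\log\log d)$ restricted ERM calls. The same mistake bound is achievable with $TN$ weak consistency calls.*

**Proof sketch.** If Weighted Majority over $2^n$ concepts makes $n^3$ mistakes, each concept errs on at least a $1/2-O(1/n)$ fraction of them. These mistakes serve as a list $Z_j$ in Lemma 3.2. Holding such votes at three nested scales makes their cost per concept small. See Appendix F. ∎

Together with the lower bound of [KS24], this shows that the infimum of the bases $C$ for which $O(C^d)$ mistakes are achievable in their model is $3$. For black-box learners, this infimum is not attained.

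**Theorem 4.2 (Lower Bound for Black-Box Learners).** *There is an absolute constant $\gamma>0$ such that the following holds for large $d$ and for $T$ large in terms of $d$. Every randomized black-box learner, even with the agnostic ERM oracle, makes $\Omega(3^d\,2^{\gamma\log^*d})$ expected mistakes on some realizable sequence.*

**Proof sketch.** Against such a learner, the adversary can decide late which concepts behave alike. Old concepts guess a stretch of future labels in all possible ways, and those that guess correctly are grouped with the concepts created in that stretch. This gives groups of dimension at most $k$ and average size at least $(13/4)^{k-1}$, using a sequence whose length is a tower of height $O(k)$. A ternary recursion then merges the groups into one class. See Appendix G. ∎

## 5 Discussion

We have determined the optimal mistake bound and regret with the ERM oracle, and the optimal exponential rate for all four oracles. The following problems remain open.

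- *Is the optimal black-box mistake bound $3^d2^{\Theta(\log^*d)}$?*
- *Can a learner that sees whole concepts achieve $O(3^d)$ mistakes with the restricted ERM oracle?*
- *Can the bounds of Corollary 3.5 be reached with few oracle calls?* We made no attempt to economize on calls in Theorems 3.3 and 3.4.

# Appendices

## A Additional Related Work

**Oracle Complexity.** Work following [AHR25] has concentrated on the number of calls. In [AHR26], regret $\tilde O(\sqrt{T2^{O(d)}})$ is obtained with $O(T^{d_{\mathrm{VC}}+1})$ weak consistency calls, where $d_{\mathrm{VC}}$ is the VC dimension. In the transductive model, Wu [Wu26] shows that polynomially many ERM calls cannot match Halving, and Li [Li26] separates deterministic from randomized learners for thresholds. Our lower bounds hold for any finite number of calls.

**Techniques.** Weighted voting over returned concepts appears in [AAD+23]. The idea of proving that *every* large subfamily has large dimension is from [KS24], and Lemma 3.2 sharpens it. Splitting a learner into weighted copies that guess missing information goes back to [AL99]. Appendix E adapts three known tools to an unknown class: the minimax forecaster for absolute loss (see [CL06, Chapter 8]), the mistake schedules of [BPS09], and chaining over subsampled covers as in [ABD+21].

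## B Preliminaries

The dimension $\mathrm{Ldim}(H)$ is the largest depth of a complete binary tree, with internal nodes labeled by points, all of whose branches are realized by $H$. We set $\mathrm{Ldim}(\emptyset)=-1$. The two *sides* of a point $x$ in $H$ are the sets $\{h\in H:h(x)=b\}$ for $b=0,1$. We use the following standard facts, for $k\ge0$.

- **(P1)** If $\mathrm{Ldim}(H)\le k$, then every point has a side of dimension at most $k-1$.
- **(P2)** If every point has a side of dimension at most $k-1$, then $\mathrm{Ldim}(H)\le k$.
- **(P3)** $\mathrm{Ldim}(H)$ is the optimal deterministic mistake bound when $H$ is known [Lit88].
- **(P4)** If $\mathrm{Ldim}(H)\le k$, then $H$ realizes at most $\sum_{l\le k}\binom il$ branches of any tree of depth $i$ [Bha21].

Facts (P1) and (P2) restate the definition. Fact (P4) follows by induction from (P1) at the root and Pascal's rule.

## C Online Learning with the ERM Oracle: Lower Bounds

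### C.1 The Class

Let $n=3^{d-2}$, and write the indices $0,\dots,n-1$ with $d-2$ ternary digits. For $s<u$, let $\kappa(s,u)$ be the digit of $s$ at the most significant position where $s$ and $u$ differ. This digit is $0$ or $1$. This is the ternary pattern of [KS24].

Let $\mathcal X=\{0,\dots,n-1\}\times[0,1]^n$. The class depends on $z\in[0,1]^n$ and $y\in\{0,1\}^n$, both indexed from $0$. Let $j(w)$ be the length of the longest common prefix of $w$ and $z$. For an index $s$ and a bit $b$, put $m=\min\{s,j(w)\}$ and define
$$
h_{s,b}(u,w)=\begin{cases}\kappa(m,u)&\text{if } m<u,\\ b&\text{if } m\ge u\text{ and }s=u,\\ y_u&\text{if } m\ge u\text{ and }s>u.\end{cases}
$$
Let $\mathcal C_{z,y}$ consist of all the $h_{s,b}$, and let $x_t=(t,(z_0,\dots,z_{t-1},0,\dots,0))$. The definition gives three properties.

- **(a)** The point $x_s$ and the entire function $h_{s,b}$ are determined by $z_{<s}$ and $y_{<s}$.
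- **(b)** If $s>t$ and $w_t\ne z_t$, then $h_{s,b}(u,w)=h_{t,y_t}(u,w)$. Indeed, $m=j(w)\le t$ for both functions.
- **(c)** The concept $h^*=h_{n-1,y_{n-1}}$ satisfies $h^*(x_t)=y_t$ for all $t$.

**Lemma C.1.** $\mathrm{Ldim}(\mathcal C_{z,y})\le d$.

**Proof.** We first show that every point $x=(u,w)$ has an index $v$ and a bit $e$ such that
$$h_{s,b}(x)=\kappa(s,v)\ \text{ for } s<v,\qquad h_{s,b}(x)=e\ \text{ for } s>v. \tag{1}$$
Write $j=j(w)$. If $j\ge u$, take $v=u$ and $e=y_u$.

If $j<u$, let $p$ be the first position where $j$ and $u$ differ. Obtain $v$ from $j$ by zeroing all digits after $p$, and let $e=\kappa(j,u)$. For $s\ge v$, the number $\min\{s,j\}$ lies between $v$ and $j$. It therefore agrees with $j$ through position $p$, and $h_{s,b}(x)=e$. For $s<v$, the first difference between $s$ and $v$ occurs at or before $p$, and it is also the first difference between $s$ and $u$. Hence $h_{s,b}(x)=\kappa(s,u)=\kappa(s,v)$. This proves (1).

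A *block of height $i$* is a set of $3^i$ indices that share all but their last $i$ digits. A *chain of height $l\ge-1$* is a union of sets $I_l,\dots,I_0,I_{-1}$ lying in this order from left to right, where $I_i$ is empty or a block of height $i$ for $i\ge0$, and $|I_{-1}|\le1$. We claim that the concepts with indices in a chain of height $l$ have dimension at most $l+2$.

For $l=-1$ there are at most two concepts. Let $l\ge0$, and fix a point with parameters $v,e$. By (P2) and induction, it suffices to find a side whose indices lie in a chain of height $l-1$.

- If $v\notin I_l$, then (1) gives all concepts with index in $I_l$ the same value. The other side has its indices in $I_{l-1}\cup\dots\cup I_{-1}$.
- If $v\in I_l$, the side with value $1-e$ has its indices in $\{s\in I_l:s<v,\ \kappa(s,v)=1-e\}\cup\{v\}$. Group these $s$ by the position of their first difference with $v$. This gives at most one block of each height $l-1,\dots,0$, in left-to-right order, followed by $v$.

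The set of all indices is a chain of height $d-2$, so the lemma follows. ∎

### C.2 Proof of Theorem 3.1

The oracle returns the minimizer $h_{s,b}$ with the lexicographically smallest $(s,b)$.

**The realizable case.** Draw $z$ and $y$ uniformly and independently. Present $(x_t,y_t)$ for $0\le t<\min\{n,T\}$, and fill any remaining rounds with $(x_0,y_0)$. This sequence is realizable by (c).

Fix the learner's randomness. Consider a *truncated run*, in which the oracle minimizes only over $s\le t$ while $x_t$ is the current instance. By (a), everything the learner sees in this run before $y_t$ is revealed is determined by $z_{<t}$ and $y_{<t}$. The at most countably many points it queries in round $t$ are therefore independent of $z_t$. Almost surely, they all have $w_t\ne z_t$.

By (b) and the tie-breaking rule, the true oracle then gives the same answers. So the two runs coincide almost surely, and each of the first $\min\{n,T\}$ predictions is wrong with probability $1/2$. Averaging gives a fixed hard pair $(z,y)$.

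**The agnostic case.** Let $m=\min\{n,T\}$ and $q=\lfloor T/m\rfloor\ge T/(2m)$. For each $t<m$, present $x_t$ for $q$ consecutive rounds with independent fair labels, and let $y_t$ be a majority of these labels. Set $y_t=0$ for $t\ge m$, and fill any remaining rounds with $(x_0,y_0)$. All labels are drawn in advance, and the class is $\mathcal C_{z,y}$ with $z$ uniform.

The same truncated run shows that each of the first $mq$ predictions is wrong with probability $1/2$. By Khintchine's inequality, $h^*$ makes $q/2-\Omega(\sqrt q)$ expected errors in each of the $m$ segments. It makes none afterwards. The expected regret is thus $\Omega(m\sqrt q)=\Omega(\sqrt{mT})$. ∎

## D Online Learning with the ERM Oracle: The Realizable Upper Bound

### D.1 Proof of Lemma 3.2

Put $G_{-1}=0$, so that $G_k=(1+1/\alpha)G_{k-1}+2\beta_k$. We use induction on $k$, and may assume that the subfamily $A$ has dimension exactly $k\ge0$. Write $A_i$ for its part in $B_i$. Let $p$ be the largest index for which $A_{\ge p}$ has dimension $k$.

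The family $A_{>p}$ has dimension at most $k-1$, and so has weight at most $G_{k-1}$. The parts $A_{p-1}$ and $A_p$ together weigh at most $2\beta_k$.

It remains to bound $A_{\le p-2}$ when $p\ge3$. For each $(x,y)\in Z_{p-1}$, the side of $x$ in $A$ with value $y$ contains $A_{\ge p}$, and so has dimension $k$. By (P1), the members of $A$ that err on $(x,y)$ have dimension at most $k-1$. Their weight is therefore at most $G_{k-1}$. Averaging over $Z_{p-1}$ and using condition 1 shows that $A_{\le p-2}$ has weight at most $G_{k-1}/\alpha$. The three bounds add up to $G_k$. ∎

### D.2 Proof of Theorem 3.3

**Experts.** An expert is created from a realizable sample $S$ and a finite family $E\subseteq\mathcal C$. Two points lie in the same *cell* if each member of $E$ takes the same value on both. On creation, the expert does the following.

1. It chooses one point from each cell. Let $R$ be the resulting finite set, and let $\rho(x)\in R$ be the point in the cell of $x$.
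2. With $2^{|R|}$ ERM calls, it finds the set $H$ of all labelings of $R$ by concepts consistent with $S$, together with one such concept for each labeling.
3. It computes its *rank* $i=\mathrm{Ldim}(H)\le d$. It picks a tree of depth $i$ shattered by $H$, and a family $B$ of $2^i$ of the returned concepts, one for each branch.
4. It sets $V=H$.

On an instance $x$, the expert predicts a value whose side of $\rho(x)$ in $V$ has maximal dimension. It is *updated* only on examples $(x,y)$ that it mislabels, and an update replaces $V$ by $\{h\in V:h(\rho(x))=y\}$. By (P1), each update lowers the dimension of $V$. So $V$ becomes empty after at most $i+1$ updates.

When $V$ becomes empty, the expert is replaced by its children. For each of its updates $(x,y)$, let
$$Z=\big((x,y),\ (\rho(x),1-y)\big).$$
If $S\cup Z$ is realizable, there is a child created from $S\cup Z$ and $E\cup B$.

**The learner.** Start with one expert of weight $1$, with $S$ and $E$ empty. Predict by the weighted majority of the current experts. After a correct prediction, change nothing. After a mistake, update every expert that erred and halve its weight. A replaced expert divides its halved weight equally among its children, if it has any.

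**Lines of descent are short.** Consider a line of descent from the initial expert, with ranks $i_1,\dots,i_m$, families $B_1,\dots,B_m$ and added pairs $Z_1,\dots,Z_{m-1}$. The two points of $Z_j$ lie in one cell of $B_1\cup\dots\cup B_{j-1}$ and have opposite labels. Each concept in that union therefore errs on exactly one of them. The members of $B_{j+1},\dots,B_m$ are consistent with $Z_j$.

Give each member of $B_j$ the weight $(i_j+1)2^{-i_j}$. These weights are used only in this step. Distinct members of $B_j$ realize distinct branches of its tree. By (P4), a subfamily of $B_j$ of dimension at most $k$ has weight at most
$$2^{-i_j}\sum_{l\le k}(i_j+1)\binom{i_j}{l}=2^{-i_j}\sum_{l\le k}(l+1)\binom{i_j+1}{l+1}\le2(k+1).$$
All the families lie in $\mathcal C$. Lemma 3.2 with $\alpha=1/2$ and $\beta_k=2(k+1)$ gives
$$\sum_{j=1}^m(i_j+1)\le4\cdot3^d\sum_{k\ge0}(k+1)3^{-k}=9\cdot3^d. \tag{2}$$

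**One expert survives.** Let $c$ be the target, and call an expert *truthful* if $c$ is consistent with its sample. The initial expert is truthful. For a truthful expert, $c|_R\in H$. If its set $V$ becomes empty, some update $(x,y)$ removed $c|_R$. Then $c(x)=y$ and $c(\rho(x))=1-y$, so the corresponding child exists and is truthful. Hence there is always a current expert.

By (2) and the inequality $r\le(3/2)^r$, every current expert has weight at least
$$\prod_j\frac{2^{-(i_j+1)}}{i_j+1}\ge3^{-9\cdot3^d},$$
where the product is over its line of descent. After $M$ mistakes, the total weight is at most $(3/4)^M$. Therefore
$$M\le9\cdot3^d\,\frac{\ln3}{\ln(4/3)}<35\cdot3^d.$$

Finally, new experts appear only after mistakes. Each expert has at most $d+1$ children, and each generation adds at most $2^d$ concepts to $E$. Since $|R|\le2^{|E|}$, the number of calls is bounded in terms of $d$. ∎

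## E From the Realizable to the Agnostic Setting

We prove Theorem 3.4. Let $\mathcal A$ be the realizable learner. We may assume that $M$ is an integer and $T\ge M$. We cache oracle answers, so that repeated runs of $\mathcal A$ on the same input agree.

**Tables.** A *table* $P_t$ maps each partial labeling of $[t-1]$ to a bit. For a sequence of tables $P=(P_1,\dots,P_T)$, let $Y(P)$ be the set of all $c\in\{0,1\}^T$ such that
$$\big|\{t\in I:P_t(c|_{I\cap[t-1]})\ne c_t\}\big|\le M\quad\text{for every } I\subseteq[T]. \tag{3}$$
Call $P$ *admissible* if $Y(P)\ne\emptyset$. There are finitely many sequences of tables, and admissibility does not refer to $\mathcal C$.

In round $t$, our learner computes the following table. If a partial labeling of $x_1,\dots,x_{t-1}$ is realizable, its entry is the prediction of $\mathcal A$ on $x_t$ after running on that labeled subsequence. Otherwise its entry is $0$. This takes finitely many calls. For the resulting sequence $P$, the set $Y(P)$ contains every labeling of $x_{1:T}$ by a concept in $\mathcal C$.

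**The forecaster.** For admissible $P$, define
$$\Phi_T(P,y)=\frac T2-\min_{c\in Y(P)}\|c-y\|_1,\qquad
\Phi_{t-1}(P_{<t},y_{<t})=\max_{P_t}\frac12\sum_{b=0}^1\Phi_t(P_{\le t},y_{<t}b).$$
The maximum is over those $P_t$ for which $P_{\le t}$ has an admissible extension. By backward induction, flipping one label changes $\Phi_t$ by at most $1$. We can therefore predict $1$ with probability
$$\tfrac12+\tfrac12\big(\Phi_t(P_{\le t},y_{<t}1)-\Phi_t(P_{\le t},y_{<t}0)\big).$$
For either label, the expected loss in round $t$ is at most $\frac12+\Phi_{t-1}-\Phi_t$. Summing over $t$ shows that the regret is at most $\Phi_0$.

**Bounding $\Phi_0$.** Let $y$ be uniform, and put $\varepsilon_t=2y_t-1$. Choose each $P_t$ to attain the maximum above, so that $P_t$ depends only on $y_{<t}$. Let $c\in Y(P)$ be closest to $y$. Then $\Phi_0=\mathbb E\sum_t\varepsilon_tc_t$.

Call a random sequence $v$ *predictable* if $v_t$ depends only on $y_{<t}$. For such $v$ and $\lambda>0$,
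$$\mathbb E\exp\Big(\lambda\sum_t\varepsilon_tv_t-\frac{\lambda^2}2\|v\|_2^2\Big)\le1.$$
Let $\mathcal V$ be a finite set of predictable sequences, chosen using randomness independent of $y$. Let $v\in\mathcal V$ be selected after seeing $y$. Sum the last inequality over $\mathcal V$, apply Jensen's inequality, and optimize $\lambda$. This gives
$$\mathbb E\sum_t\varepsilon_tv_t\le\sqrt{2\,\mathbb E\|v\|_2^2\ \mathbb E\ln|\mathcal V|}. \tag{4}$$

Let $J=\lfloor\log_2(T/M)\rfloor$. For $0\le j\le J$, form $I_j\subseteq[T]$ by including each round independently with probability $2^{-j}$. Put $c^j_t=P_t(c|_{I_j\cap[t-1]})$. Given $y$, the event $t\in I_j$ is independent of $c^j_t$. So (3) implies
$$\mathbb E\|c^j-c\|_1\le2^jM.$$

For $D\subseteq I_j$ with $|D|\le M$, define a predictable sequence recursively by
$$v^D_t=P_t\Big(\big(v^D_s\oplus\mathbb I[s\in D]\big)_{s\in I_j\cap[t-1]}\Big).$$
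Let $\mathcal V_j$ be the set of these sequences. Taking $D=\{t\in I_j:c^j_t\ne c_t\}$ gives $v^D=c^j$, so $c^j$ is a selection from $\mathcal V_j$. Moreover, $|\mathcal V_j|\le(e(1+|I_j|/M))^M$ and $\mathbb E|I_j|\le2^{J-j+1}M$. By concavity, $\mathbb E\ln|\mathcal V_j|\le M(J-j+3)$.

Write $c=(c-c^0)+\sum_{j<J}(c^j-c^{j+1})+c^J$. These vectors have entries in $\{-1,0,1\}$, so $\mathbb E\|c^j-c^{j+1}\|_2^2\le3\cdot2^jM$. Applying (4) to each $\mathcal V_j-\mathcal V_{j+1}$ and to $\mathcal V_J$ yields
$$\Phi_0\le M+\sum_{j<J}M\sqrt{12\cdot2^j(J-j+3)}+\sqrt{6TM}=O(\sqrt{TM}).\qquad∎$$

## F Restricted ERM and Weak Consistency Oracles: Upper Bounds

We prove Theorem 4.1. By increasing $d$, we may assume that it exceeds a large absolute constant.

**Votes.** An *$n$-vote* over at most $2^n$ concepts is a run of Weighted Majority [LW94] with the following parameters. All weights start at $1$. After each mistake of the vote, the concepts that erred have their weights multiplied by $1-1/n$. The vote ends after $n^3$ mistakes.

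At the end, the total weight is at most $2^ne^{-n^2/2}$. A concept that errs on $r$ of these $n^3$ examples has weight $(1-1/n)^r\ge e^{-r/(n-1)}$. Hence $r\ge(n-1)(n^2/2-n)\ge\alpha n^3$, where $\alpha=\frac12(1-3/n)$. For $n\ge6$,
$$1+1/\alpha\le3(1+4/n). \tag{5}$$

**The learner.** Set
$$n_3=2d,\qquad n_2=\lceil3\log_2n_3\rceil,\qquad n_1=\lceil3\log_2n_2\rceil,\qquad n_0=0.$$
Then $6\le n_1\le n_2\le n_3$. The learner runs Build(3), defined recursively.

- Build(0) calls the oracle on all examples mislabeled so far and returns the resulting concept.
- For $l\ge1$, Build($l$) performs iterations $j=1,\dots,2^{n_l-n_{l-1}}$. Iteration $j$ obtains a family $B_j$ from Build($l-1$), and then holds an $n_l$-vote over $B_1\cup\dots\cup B_j$. At the end, Build($l$) returns all its $2^{n_l}$ concepts.

**Analysis.** Consider a call of Build($l$), finished or not, and the union of the families $B_j$ it has obtained. Let $g_l(k)$ be the largest size of a subfamily of dimension at most $k$ in any such union. Set $g_0(k)=1$ and $\Gamma_l=\sum_{k\ge0}g_l(k)3^{-k}$.

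Apply Lemma 3.2 with unit weights and $\beta_k=g_{l-1}(k)$, taking $Z_j$ to be the mistakes of the $j$th vote. Condition 2 holds because every later oracle call includes $Z_j$. By (5),
$$g_l(k)\le2e^4\,\Gamma_{l-1}\,3^k\qquad\text{for }k\le n_l. \tag{6}$$
Also $g_l(k)\le2^{n_l}$ for all $k$, so $\Gamma_l\le2e^4(n_l+1)\Gamma_{l-1}+1$. Since $\Gamma_0=3/2$, we get $\Gamma_2=O(n_1n_2)$.

The concepts obtained by Build(3) have dimension at most $d\le n_3$. By (6), there are $O(3^dn_1n_2)$ of them. This is less than $2^{n_3}=4^d$, so Build(3) never finishes and the learner is defined in every round. An unfinished Build(2) holds at most $2^{n_2}=O(d^3)$ further concepts. The number of oracle calls is thus $N=O(3^dn_1n_2)$.

Each vote at level $l$ follows a completed Build($l-1$). The number of mistakes is therefore at most
$$\sum_{l=1}^3\frac{N}{2^{n_{l-1}}}\,n_l^3\le N(n_1^3+2)=O\big(3^d\log d\,(\log\log d)^4\big).$$

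**Weak consistency.** We simulate the oracle lazily, in the manner of [AHR25]. Represent each requested concept by a realizable sample $S'$, initially the queried sample. To evaluate it at $x_t$, ask whether $S'\cup\{(x_t,0)\}$ is realizable. Use the value $0$ if so and $1$ otherwise, and add this labeled point to $S'$. Each $S'$ remains realizable, so the values used are those of a valid ERM answer. The cost is at most one call per concept per round. ∎

## G Black-Box Learners: The Lower Bound

### G.1 Schemes

A *scheme* of length $n$ assigns to each $y\in\{0,1\}^n$ a family of rows $h_{s,b}:[n]\to\{0,1\}$, for *indices* $s\in[n]$ and bits $b$, with these properties:

- $h_{s,b}(t)=y_t$ for $t<s$, and $h_{s,b}(s)=b$;
- for $t>s$, the rows $h_{s,0}$ and $h_{s,1}$ take a common value determined by $y_{<t}$.

We call this common value the *play* of $s$ in column $t$. The dimension of a set of indices is that of its rows. To *concatenate* schemes, we run them on consecutive segments of $y$, and need only specify the plays of each index after its own scheme has ended.

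**Lemma G.1.** *If a scheme of length $n$ has dimension at most $d$ for every $y$, then every black-box learner makes at least $n/2$ expected mistakes on some realizable sequence of length $n$.*

**Proof.** Draw $y$ and $x_1,\dots,x_n\in[0,1]$ uniformly and independently. Place column $t$ at $x_t$, and let all concepts vanish elsewhere. Present the examples $(x_t,y_t)$, which are realized by $h_{n,y_n}$. Break ties as in Appendix C.2.

In round $t$ of the truncated run, the oracle uses only indices $s\le t$. In addition, both the oracle and the evaluations treat all concepts as zero outside $x_1,\dots,x_t$. Given the learner's randomness, this run is determined by $x_{\le t}$ and $y_{<t}$ until $y_t$ is revealed. Almost surely, it touches none of $x_{t+1},\dots,x_n$ in that time.

Away from those points, the truncated evaluations are correct, and every $h_{s,b}$ with $s>t$ agrees with $h_{t,y_t}$. So the truncated and true runs coincide almost surely, and each prediction is wrong with probability $1/2$. ∎

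**Lemma G.2.** *Suppose a class is a union of $n$ parts of dimension at most $k$, and at each point at most one part is nonconstant. Then its dimension is at most $k+\lceil\log_2n\rceil$.*

**Proof.** While $r\ge2$ parts remain, predict the majority value of $r-1$ parts that are constant at the current point. A mistake leaves at most $\lceil r/2\rceil$ parts. When one part remains, run its SOA. Now apply (P3). ∎

### G.2 Grouping by Guessing

**Lemma G.3.** *For each $k\ge1$, there is a scheme of length $L_k$ whose indices can, for every $y$, be colored with $K_k$ colors so that each color class has dimension at most $k$. Moreover, $L_k/K_k=(13/4)^{k-1}$ and $\log^*L_k=O(k)$.*

**Proof.** For $k=1$, take $L_1=K_1=1$. Suppose the scheme for $k$ is given.

An *$r$-arrangement* with parameters $(m,q)$ is a concatenation of $m$ copies of this scheme with two properties. First, all indices of a finished copy make the same play in each column. Second, for every $y$ there are $q$ disjoint *groups* of $r$ copies such that, in each column, at least $r-1$ copies of each group are constant with a common value. For each $y$, fix a numbering of the groups and a choice of these *group values*. A single copy is a $1$-arrangement with $m=q=1$.

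Given an $r$-arrangement $\Pi$ of length $\ell$, we build an $(r+1)$-arrangement. Begin with $10\cdot2^\ell$ *teams* of $q$ copies each, and follow them by $9\cdot2^\ell$ runs of $\Pi$. One team will be matched to each run.

Before a run, assign the first $2^\ell$ unmatched teams bijectively to the strings $\pi\in\{0,1\}^\ell$. During the run, the $i$th copy of team $\pi$ plays the values that the $i$th group of $\Pi$ has under the labels $\pi$. All other unspecified plays are $0$. These plays depend only on past labels.

After the run, match it to the team whose string equals its labels, and add the $i$th copy of that team to the $i$th group of the run. The enlarged group has the required property in every column:

- before the run, its $r$ copies from the run all take the value $y_t$;
- during the run, the added copy takes the group value;
- after the run, all its copies play $0$.

The new parameters are $q'=9\cdot2^\ell q$ and $m'=9\cdot2^\ell m+10\cdot2^\ell q$. Thus $m'/q'=m/q+10/9$. The new length is at most $19\ell2^\ell$.

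Three such steps give a $4$-arrangement with $m=13q/3$, which leaves $q/3$ copies ungrouped. Give each group, and each ungrouped copy, its own set of $K_k$ colors, and color every copy as before.

Each copy is constant on the columns outside it. A color class within a group therefore consists of four parts of dimension at most $k$. Every column has a side contained in one of these parts, so the class has dimension at most $k+1$ by (P2).

Finally, $L_{k+1}=\frac{13}3qL_k$ and $K_{k+1}=\frac43qK_k$. The length bound gives $\log^*L_{k+1}\le\log^*L_k+O(1)$. ∎

### G.3 Replacing Colors by Tags

An *$a$-tagged scheme* also gives each index a tag in $\{0,1\}^a$, which may depend on all of $y$. When measuring dimension, we count the $a$ tag coordinates as additional columns. A *$j$-cube* is a set $Q\subseteq\{0,1\}^a$ obtained by fixing all but $j$ coordinates. Let $H(Q)$ be the family of rows with tags in $Q$.

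**Lemma G.4.** *There is an absolute constant $C_0$ with the following property. Let $L=L_k$, $K=K_k$ and $a\ge C_0\log_2(2L)$. Then some $a$-tagged scheme of length at least $2^aL/(8K)$ satisfies $\mathrm{Ldim}(H(Q))\le j+k+2$ for every $y$ and every $j$-cube $Q$.*

**Proof.** Concatenate $m=\lfloor2^a/(4K)\rfloor$ copies of the scheme of Lemma G.3. Call a pair (copy, color) an *item*. Note that $K\le L$.

*Construction.* Process the items copy by copy. Give each a uniformly random tag among those that are unused and at Hamming distance greater than $a/10$ from the earlier tags in its copy. At most $2^a/4+K2^{a/2}\le2^a/2$ tags are excluded. Also give each item an independent fair bit for every ordinary (non-tag) column.

Each index inherits the tag of its item and, after its copy ends, plays the bits of its item. This is a scheme because the coloring of a copy depends only on the labels of that copy.

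*Tests.* Let $\tau=\lceil\log_2(4LK)\rceil$. For $a/10<j\le a$, a *test of order $j$* consists of a $(j-\tau+\sigma)$-cube and prescribed bits in $\sigma$ distinct ordinary columns, where $0\le\sigma\le\tau$. An item *passes* if its tag lies in the cube and its bits in these columns are as prescribed.

Conditionally on the choices for earlier items, an item passes with probability at most $p=2^{j-\tau-a+1}\le1/(2LK)$. Let the *cost* of a copy be $0$, $1$ or $2L$ according as zero, one, or at least two of its items pass. Given the earlier copies, its expected cost is at most $Kp+LK^2p^2\le2Kp$.

Put $\mu=2^{j-\tau}$, so that $2Kpm\le\mu$. The multiplicative Chernoff bound, which needs only these bounds on the conditional means, shows that the total cost exceeds $2\mu$ with probability at most $e^{-\mu/(6L)}$. For large $C_0$, we have $\mu/(6L)\ge2^{a/20}$. There are at most $3^a(2mL+1)^\tau=2^{O(a^2)}$ tests. Hence we can fix the tags and bits so that every test has total cost at most $2\mu$. This property does not involve $y$.

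*Small cubes.* Fix $y$ and a $j$-cube $Q$. If $j\le a/10$, then $Q$ contains the tags of at most $2^j$ items, all from different copies. The rows of an item are constant on every column outside its copy, including the tag columns. Lemma G.2 gives dimension at most $j+k$.

*Large cubes.* If $j>a/10$, we describe a learner for $H(Q)$ and use (P3). On a column seen before, or a tag coordinate fixed by $Q$, it predicts the known value. Otherwise, it predicts $y_t$ on an ordinary column $t$ and $0$ on a tag column. It continues until it has made $\tau$ mistakes, say $\sigma$ of them on ordinary columns. Together with $Q$, the values revealed at these mistakes define a test of order $j$.

If $\sigma=0$, the item of the target row passes this test. If $\sigma>0$, call the copy containing the leftmost of the $\sigma$ columns *exceptional*. Rows of later copies agree with $y$ on that column. So the target lies in the exceptional copy or in an earlier one, and in the second case its item passes.

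Split the rows of the exceptional copy, and of every copy with at least two passing items, into singletons. Keep every other passing item as one part. These parts contain the target, and there are at most $2\mu+2L\le4\mu$ of them. At most one is nonconstant in each column. By Lemma G.2, at most $k+j-\tau+2$ further mistakes are needed, for a total of $j+k+2$. ∎

### G.4 Removing the Tags

For an ordinary column $t$, let $W_t(Q)=\{h\in H(Q):h(t)\ne y_t\}$. Let $\Lambda(a,k)$ be the supremum of the lengths of $a$-tagged schemes such that $\mathrm{Ldim}(W_t(Q))\le j+k$ for all $y$, all $t$ and all $j$-cubes $Q$. Length zero is allowed.

**Lemma G.5.** $\Lambda(a,k+1)\ge\Lambda(a+1,k)+\Lambda(a,k)$.

**Proof.** Concatenate a scheme $\Pi'$ for $(a+1,k)$ with a scheme $\Pi''$ for $(a,k)$. Each index of $\Pi'$ drops its last tag bit and plays that bit throughout $\Pi''$. This is allowed because the bit is determined by the labels of $\Pi'$.

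On the rows of $\Pi'$, the new columns duplicate the dropped tag column. On the rows of $\Pi''$, the new columns are constant. So no family contained in one of the two schemes increases in dimension.

Let $Q$ be a $j$-cube. If $t$ is a column of $\Pi'$, then $W_t(Q)=W'_t(Q\times\{0,1\})$, which has dimension at most $j+k+1$. If $t$ is a column of $\Pi''$ and $e=1-y_t$, then
$$W_t(Q)=H'(Q\times\{e\})\cup W''_t(Q).$$
We show by induction on $j$ that this family has dimension at most $j+k+1$. By (P2), it suffices to find, for each column, a side of dimension at most $j+k$.

- A tag coordinate fixed by $Q$ has an empty side.
- Each side of a free tag coordinate is $W_t(Q^*)$ for a $(j-1)$-cube $Q^*$, so induction applies.
- For a column $t'$ of $\Pi'$, the side with value $1-y_{t'}$ is $W'_{t'}(Q\times\{e\})$.
- For a column of $\Pi''$, the side with value $1-e$ is contained in $W''_t(Q)$. ∎

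**Proof of Theorem 4.2.** Choose $k$ as large as possible subject to $r:=d-k-3\ge3C_0\log_2(2L_k)$. Since $\log^*L_k=O(k)$, we have $k=\Omega(\log^*d)$. Iterating Lemma G.5 and then applying Lemma G.4 gives
$$\Lambda(0,d-1)\ge\sum_{a=0}^r\binom ra\Lambda(a,k+2)\ge\frac{L_k}{8K_k}\sum_{a\ge r/3}\binom ra2^a\ge\frac{L_k}{16K_k}\,3^r.$$
The last step is Markov's inequality: under the distribution $\binom ra2^a3^{-r}$, the variable $r-a$ has mean $r/3$.

By Lemma G.3, the right-hand side is $\Omega(3^d(13/12)^k)$. In a scheme counted by $\Lambda(0,d-1)$, every column has a side of dimension at most $d-1$. Such a scheme has dimension at most $d$ by (P2), and Lemma G.1 completes the proof. ∎
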